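# Sharp limits of precomputed design summaries for model selection in logistic and Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Laplace approximation scores all models from the sufficient statistic and the Gram matrix, but it can select a wrong model even when the regression is well specified. We ask whether another summary of the design, computed without the outcomes, could match exact Bayesian selection. We study logistic and Poisson regression with $n$ observations, $p$ discrete and well-conditioned covariates, bounded coefficients, and at most $s$ active covariates, for fixed $s\ge4$. Given the sufficient statistic and the best $N$-bit summary, the smallest effect that can be selected with worst-case error probability polynomially small in $p$ is of order $\sqrt{p\log p/N}$. This holds for $p^2\log n\le N\le\min\{cnp,\,p^{s-1-\kappa}\}$, for any fixed $\kappa\in(0,1)$ and a small constant $c$. A random subsample of rows attains the rate, and the exponent $s-1$ cannot be raised. In particular, if $p^{1+\kappa}\le n\le p^{s-2-\kappa}$, matching the exact rate $\sqrt{\log p/n}$ takes order $np$ bits, as many as the design itself. If the error need only tend to zero, order $np/\log^2p$ bits are still necessary. In Gaussian regression $O(p^2\log n)$ bits suffice.

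---

Bayesian model selection in a generalized linear model needs one integral per model, and approximating it usually takes several passes through the data. Rossell, Abril and Bhattacharya (2021) removed these passes with the approximate Laplace approximation (ALA). It expands the log-likelihood at zero slopes, so that every model can be scored from the sufficient statistic $T$ and the Gram matrix. They proved that the ALA posterior concentrates at rates of the same form as the exact one. Its limit, however, is defined by a linear projection and need not be the true model. Newton–Raphson refinements help, but they bring back the cost in $n$, and finding a better balance was left open.

One may hope to keep this scheme and replace the Gram matrix by something better, such as higher moments, a sketch or a weighted set of rows. We determine how much any replacement can achieve. Suppose that an arbitrary $N$-bit summary of the design is computed before the outcomes are seen, and that a model is then chosen from this summary and $T$. In the setting and range given in the abstract, the smallest effect that can be selected with polynomially small error is of order

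$$
\sqrt{\frac{\log p}{N/p}}. \tag{1}
$$

The effective sample size is thus $N/p$, the order of the number of rows that fit in the summary, although $T$ is computed exactly from all $n$ rows.

The reason is as follows. A weak effect of a covariate shifts its entry of $T$. Because the mean is a non-linear function of the predictor, the same shift can come from a correlation between that covariate and the *product* of $s-1$ strong covariates. There are about $p^{s-1}$ such correlations, enough to encode a large part of the design. The main difficulty is that the other entries of $T$ might reveal which explanation is right. We construct designs in which those entries can be imitated, under either explanation, from $O(p^2\log n)$ further bits.

The result has two restrictions. It is a worst-case statement, and Theorem 1 of Rossell et al. (2021) describes covariate distributions under which the ALA does discard all inactive covariates. It also concerns methods that see the outcomes only through $T$ and do not return to the design. Newton–Raphson refinements and the one-step method of Hou, Wang and Atchadé (2024) do return to it, so they are not covered.

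The closest earlier lower bounds concern data structures that evaluate functions. Liberty et al. (2016) showed that row sampling is nearly optimal for estimating itemset frequencies to accuracy $\epsilon$. Dexter, Drineas and Khanna (2024) bounded the space needed to approximate the logistic loss to relative error $\epsilon$. Up to logarithms, both bounds are $p/\epsilon^2$ bits, and both are stated for $n\gtrsim p/\epsilon^2$. They therefore stop at about $n$ bits and do not reach $\epsilon$ near $n^{-1/2}$. Our procedures have an easier task: they only name a sparse model, the outcomes follow that model, and they receive $T$ for free. The bound nevertheless reaches order $np$. We borrow from Kasiviswanathan et al. (2010) the idea of probing a hidden column with products of a few others, and our way of gaining a logarithm resembles the amplification of Liberty et al. (2016). Consistency with access to the full data is studied by Barber, Drton and Tan (2016) and Lee, Chae and Martin (2024).

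Section 1 introduces the model and Section 2 the class of procedures. Section 3 gives the lower bound, a matching procedure, and a result showing that the range of $N$ is essentially sharp. Section 4 discusses what remains open. All proofs are in the supplementary material.

## 1. Likelihood

Let $Z$ be a non-random $n\times p$ design with $n>p$, and let $X=(\mathbf 1,Z)$ have rows $x_i^T$. The parameter $\eta=(\alpha,\beta)$ consists of an intercept, present in all models, and slopes $\beta\in\mathbb R^p$. The outcomes $y_1,\dots,y_n$ are independent. Up to a constant, the log-likelihood is

$$
\eta^TT-nB(\eta),\qquad T=X^Ty,\qquad B(\eta)=\frac1n\sum_{i=1}^n b(x_i^T\eta), \tag{2}
$$

where $b(t)=\log(1+e^t)$ in logistic regression and $b(t)=e^t$ in Poisson regression. All results hold for both families.

A model is a vector $\gamma\in\{0,1\}^p$ of inclusion indicators, and $|\gamma|$ is its size. The data follow (2) with parameter $\eta^*=(\alpha^*,\beta^*)$, and $\gamma_j^*=\mathrm I(\beta_j^*\ne0)$.

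Exact posterior model probabilities depend on $y$ only through $T$. Hence reducing $y$ to $T$ loses nothing when $Z$ is kept. What is expensive to store is the function $B$, which depends on the design alone.

## 2. Precomputed summaries

**Definition 1.** An *$N$-bit procedure* consists of a random seed $\omega$ independent of the data, a summary $S(Z,\omega)\in\{0,1\}^N$, and a rule $\hat\gamma(S,T,\omega)$ that returns a model.

Computing time is unrestricted. Neither $T$ nor the seed counts towards $N$.

The ALA at zero slopes, with the priors of Rossell et al. (2021), is such a procedure with $S=X^TX$ and $N=O(p^2\log n)$. So is its curvature-adjusted version in logistic regression. The Poisson adjustment also uses $\sum_iy_i^2$, so it is not covered. Replacing $b$ by a polynomial of fixed degree $k$, as in Huggins, Adams and Broderick (2017), gives $N=O(p^k\log n)$. Any approximation of $B$ by an outcome-free sketch or weighted subsample is covered too.

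We shall use one particular procedure. Store $n_0$ rows drawn uniformly with replacement, and let $\hat B$ be the average of $b(x_i^T\eta)$ over those rows. For $|\gamma|\le s$, set

$$
\tilde p(\gamma\mid y)\propto p^{-\lambda|\gamma|}\int\exp\left\{n_0\left[\eta^TT/n-\hat B(\eta)\right]\right\}\Pi_\gamma(d\eta). \tag{3}
$$

Here $\lambda>0$ is a constant. Under $\Pi_\gamma$, the intercept and the included slopes are uniform on $[-2,2]^{|\gamma|+1}$ and the other slopes are zero. Keeping the linear term exact while approximating $B$ follows the expected log-likelihood of Ramirez and Paninski (2014). Taking $n_0=n$ and $\hat B=B$ gives the exact posterior under these priors.

## 3. Theory

We use the following conditions.

- **(C1)** The entries of $Z$ lie in $\{0,\pm1,\pm2\}$, and all eigenvalues of $X^TX/n$ lie in $[1/8,8]$.
- **(C2)** $\|\eta^*\|_\infty\le1$ and $|\gamma^*|\le s$.
- **(C3)** Every non-zero slope satisfies $|\beta_j^*|\ge\epsilon$.

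Conditions (C1)–(C2) exclude collinearity, high-leverage rows and extreme means, so none of these causes the lower bound. Under (C1), a row takes at most $3p$ bits.

A procedure is *$(\epsilon,\delta)$-correct* if $P(\hat\gamma\ne\gamma^*)\le\delta$ for every $(Z,\eta^*)$ satisfying (C1)–(C3). The probability is over $y$ and $\omega$.

### 3.1. Lower bound

Theorem 1 is our main result. It applies to summaries ranging from about the size of the Gram matrix to a fraction of the whole design. Its most important case is $\delta=p^{-a}$, since polynomially small error is the kind of guarantee proved for both exact and ALA posteriors.

**Theorem 1.** *Fix an integer $s\ge4$, $a>0$ and $\kappa\in(0,1)$. There are $c_0>0$ and $p_0$, depending only on $(s,a,\kappa)$, with the following property. Let $p\ge p_0$, $p^{-a}\le\delta\le c_0$ and*

$$
p^2\log n\le N\le\min\left\{p^{s-1-\kappa},\ c_0\,np\,\frac{\log(1/\delta)}{\log p}\right\}. \tag{4}
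$$

*Then no $N$-bit procedure is $(\epsilon,\delta)$-correct for*

$$
\epsilon\le c_0\,\frac{\log(1/\delta)}{\log p}\sqrt{\frac{p\log p}{N}}. \tag{5}
$$

### 3.2. A matching procedure

Theorem 2 follows from standard arguments. We include it to match Theorem 1, and to record the rate of exact inference under the same conditions.

**Theorem 2.** *Fix $s\ge1$ and $a>0$. There are constants $\lambda,C_0,p_0$ with the following property. Assume (C1)–(C3), $p\ge p_0$, $\epsilon\le1$ and*

$$
C_0\,\epsilon^{-2}\log p\le n_0\le\min\{n,p^s\}.
$$

*Then $\tilde p(\gamma^*\mid y)\ge1-p^{-a}$ with probability at least $1-p^{-a}$. The statement also holds for the exact posterior, with $n_0=n$, and for Gaussian regression with unit variance.*

**Corollary 1.** *Fix $s,a,\kappa$ as in Theorem 1, and let $p$ be sufficiently large.*

*(i) There are $c,C>0$ such that, if $p^2\log n\le N\le\min\{cnp,p^{s-1-\kappa}\}$, the infimum $\epsilon_N$ of the $\epsilon$ for which some $N$-bit procedure is $(\epsilon,p^{-a})$-correct satisfies*

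$$
c\sqrt{p\log p/N}\le\epsilon_N\le C\sqrt{p\log p/N}.
$$

*(ii) Fix $C_1>0$. There is $c>0$ such that, if $p^{1+\kappa}\le n\le p^{s-2-\kappa}$ and $p^{-a}\le\delta\le c_0$, every $(C_1\sqrt{\log p/n},\delta)$-correct procedure has*

$$
N\ge c\,np\left(\frac{\log(1/\delta)}{\log p}\right)^2.
$$

By Part (i), when $n\ge p^{1+\kappa}$ is polynomial in $p$, a summary of size of order $p^2\log n$ resolves effects of order $p^{-1/2}$ and no smaller. Raising $n$ to a higher power of $p$ does not change this order.

By Part (ii), four active covariates already force order $np$ bits when $p^{1+\kappa}\le n\le p^{2-\kappa}$ and $\delta=p^{-a}$. In Gaussian regression $X^TX$ determines $B$, so Theorem 2 gives the same accuracy with $O(p^2\log n)$ bits.

### 3.3. Larger summaries

Some upper limit on $N$ in terms of $s$ is necessary. Indeed, all $s$-way contingency tables of $Z$ take $O(p^s\log n)$ bits and determine the exact posterior. When $n$ is large, one can use $T$ to save a further factor of nearly $p$.

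**Theorem 3.** *Fix $s\ge2$ and $a>0$. There is $C$ such that, for $p\ge C$, some procedure with $N\le Cp^{s-1}\log^3n$ is $(\epsilon,p^{-a})$-correct for $\epsilon=C\sqrt{p\log p/n}$.*

For $n=p^{s+1}$ and $N=\lfloor p^{s-1+\kappa}\rfloor$, this $\epsilon$ is polynomially smaller than (1). Hence the exponent $s-1$ in (4) cannot be increased.

## 4. Discussion

The ALA gains its speed by discarding the design once a short summary has been computed. In the range of Corollary 1, no choice of summary does this without a worst-case statistical loss, and none beats row sampling by more than a constant factor. To reach the exact rate uniformly, a method must keep a fixed fraction of the design's bits, return to the design after seeing the outcomes, or use further outcome statistics. Alternatively, one must restrict the class of designs.

Three questions remain. First, when $\delta$ is a small constant, our upper and lower bounds on $\epsilon$ differ by a factor $\log p$. Second, we do not know how much outcome statistics other than $T$ can help. Some restriction on them is needed, since an arbitrary function of $(y,Z)$ could simply store the selected model. Third, our constants depend on $s$ and have not been optimized, so the results describe scaling and give no numerical thresholds for particular datasets.

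# Supplementary material

Section S1 constructs the designs used in the lower bound, and Section S2 gives four auxiliary results. Sections S3–S6 prove the results of Section 3.

The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $s$ in Sections S1–S2, and may also depend on $a,\kappa$ afterwards. For vectors, $|\cdot|$ is the Euclidean norm.

## S1. Construction of the designs

Put $d=s-1$ and $r=s-2\ge2$. The construction has positive integer parameters $k_1,k_2$, chosen in Lemma S1, and $L\le\ell$, chosen in Section S3.

**Template.** For each $e\in\{\pm1\}^d$, take $k_1$ copies of the pair $(e,\prod_ke_k)$ and $k_2$ copies of $(2e,-\prod_ke_k)$. Call the resulting list $(e_g,t_g)$, $g=1,\dots,G$. Let $M$ be the $d\times G$ matrix with columns $e_g$, which has rank $d$.

Up to order, the list is unchanged if we permute the $d$ coordinates. It is also unchanged if we reverse the sign of one coordinate together with that of $t_g$.

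**Columns.** A *cell* is a point $u=(u_0,u_1,\dots,u_r)\in\{1,\dots,L\}\times(\mathbb F_2^\ell)^r$. There are $m=L2^{r\ell}$ cells, and we write $\bar\rho=\sqrt{L/m}$. Columns $1,\dots,p-1$ are divided into $d$ blocks, and column $j$ carries a sign $f_j(u)$ in each cell.

- Block 1 consists of the functions $(-1)^{\sigma_{u_0}+\varphi\cdot u_1+\sigma\cdot u_2}$, for $\varphi\in\mathbb F_2^\ell$ and $\sigma\in\mathbb F_2^L$. In $\sigma\cdot u_2$, we pad $\sigma$ with zeros.
- Block $k$, for $2\le k\le r$, consists of the functions $(-1)^{\varphi\cdot u_k}$, for $\varphi\in\mathbb F_2^\ell$.
- Block $d$ has the remaining $q$ columns, with $f_j(u)=W_{uj}$ for a sign matrix $W\in\{\pm1\}^{m\times q}$.

Only $W$ varies between designs. Within each of the first $r$ blocks the functions are orthogonal. Multiplying one function from each of these blocks produces every function of the form

$$
(-1)^{\sigma_{u_0}+\varphi_1\cdot u_1+\dots+\varphi_r\cdot u_r}. \tag{S.1}
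$$

Until Section S3 we assume that $p$ is large and that

$$
2mG\le n,\qquad q\ge p/2,\qquad m\ge p\log p,\qquad L\le\log p. \tag{S.2}
$$

In particular, $\bar\rho^2\le1/p$.

**Rows.** Let $K=\lfloor n/(2mG)\rfloor$, so that $n/4\le KmG\le n/2$. For each $(u,g)$, the design $Z(W)$ has $K$ identical rows. Their entry in column $j$ of block $k$ is $f_j(u)e_{gk}$, and their entry in column $p$ is $t_g$.

The remaining *extra rows* vanish outside column $p$. In that column, $\lfloor n/8\rfloor$ of them equal $1$ and $\lfloor n/8\rfloor$ equal $-1$. The rest, at least $n/4$ rows, equal $0$.

By the sign symmetry of the template, the intercept, column $p$ and the $d$ blocks are mutually orthogonal. Within block $k$, the inner product of columns $j,j'$ is $K(\sum_ge_{gk}^2)\sum_uf_j(u)f_{j'}(u)$. Hence $Z(W)$ satisfies (C1) whenever the eigenvalues of $W^TW/m$ lie in $[1/2,2]$.

**Parameters.** Let $A=(j_1,\dots,j_d)$ contain one column from each block. Define

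$$
v_u=\prod_{k=1}^df_{j_k}(u),\qquad \rho(W,A)=\frac1m\sum_uv_u.
$$

We write $\vartheta=(\alpha,\theta,\tau)$ for the parameter with intercept $\alpha$, slope $\theta$ on each column of $A$, slope $\tau$ on column $p$, and all other slopes zero.

By the sign symmetry, we may relabel the template in cell $u$ so that rows of type $g$ have entry $e_{gk}$ in column $j_k$. They then have entry $v_ut_g$ in column $p$, and entry $f_j(u)f_{j_k}(u)e_{gk}$ in any column $j$ of block $k$.

Let $Y_{ug}$ be the sum of the $K$ outcomes of this type. Each of these outcomes has mean

$$
\mu_{ug}=b'(\alpha+\theta\mathbf 1^Te_g+\tau v_ut_g).
$$

Put $\zeta_u=MY_u\in\mathbb Z^d$. For $j$ in block $k$,

$$
T_j=\sum_uf_j(u)f_{j_k}(u)\,\zeta_{uk}. \tag{S.3}
$$

We denote the two remaining entries of $T$, for the intercept and column $p$, by $T^\circ\in\mathbb Z^2$.

## S2. Auxiliary results for Theorem 1

We need two facts about Bernoulli and Poisson outcomes. Both are uniform over means in a compact subset of the open mean space.

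First, let $P_{K,\mu}$ be the mass function of a sum of $K$ outcomes with mean $\mu$, and let $V$ be the variance function. For an integer $k$, put $\xi=k/K-\mu$. If $|\xi|\le c$, Stirling's formula gives

$$
\log P_{K,\mu}(k)=-K\xi^2J(\mu,\xi)-\tfrac12\log\{2\pi KV(\mu+\xi)\}+O(1/K), \tag{S.4}
$$

where $J$ is smooth and $J(\mu,0)=1/\{2V(\mu)\}$.

Second, for $k$ independent outcomes and weights $|w_i|\le2$, Bernstein's inequality gives

$$
P\left(\Big|\sum_iw_i(y_i-Ey_i)\Big|>x\right)\le2\exp\{-c\min(x^2/k,x)\}. \tag{S.5}
$$

We state the four lemmas and then prove them. Lemmas S1–S2 produce two explanations of the data, one with and one without covariate $p$, under which $T^\circ$ and every $\zeta_u$ have the same means. Lemma S3 passes from means to distributions, with constants independent of $K$. Lemma S4 provides many designs that a correct procedure must tell apart.

**Lemma S1.** *There are positive integers $k_1,k_2$ and numbers $\alpha_*\in(-1,1)$, $\theta_*\in(0,1)$ such that*

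$$
\Phi(\theta)=\sum_gt_g\,b'(\alpha_*+\theta\mathbf 1^Te_g)
$$

*satisfies $\Phi(\theta_*)\ne0$, $\Phi'(\theta_*)=0$ and $\Phi''(\theta_*)\ne0$.*

Fix these values. Let $\vartheta_*=(\alpha_*,\theta_*,0)$ and $\mu_{*g}=b'(\alpha_*+\theta_*\mathbf 1^Te_g)$. Call $(\rho_0,\rho_1)$ *admissible* if

$$
m\rho_0,\,m\rho_1\in\mathbb Z,\qquad |\rho_0|,|\rho_1|\le100\bar\rho,\qquad |\rho_0-\rho_1|\ge\bar\rho/32.
$$

**Lemma S2.** *For each admissible pair there are parameters $\vartheta_0=(\alpha_*,\theta_0,0)$ and $\vartheta_1=(\alpha_1,\theta_1,\tau_1)$, and vectors $t^\circ\in\mathbb R^2$ and $\nu\in\mathbb R^d$, with the following properties.*

*(i) $c\bar\rho\le|\tau_1|\le C\bar\rho$, and $|\alpha_1-\alpha_*|+|\theta_0-\theta_*|+|\theta_1-\theta_*|+|\nu|\le C\bar\rho^2$.*

*(ii) For $i\in\{0,1\}$, if $\rho(W,A)=\rho_i$ and the parameter is $\vartheta_i$, then $ET^\circ=t^\circ$ and $M(\mu_u-\mu_*)=\nu$ for every $u$.*

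**Lemma S3.** *Let $0<\Delta\le c$ and $|\nu|\le\Delta^2$. There is $h\in\mathbb Z^d$, depending only on $(K,\Delta,\nu)$, with the following property. Suppose that $|\mu_u-\mu_*|\le\Delta$ and $M(\mu_u-\mu_*)=\nu$ for all $u$. Generate $\zeta=(\zeta_u)_u$ with these means, and generate $\zeta^*$ with means $\mu_*$ in every cell. Then, for every set $\mathcal E$,*

$$
P\{(\zeta_u^*+h)_u\in\mathcal E\}\le e^{Cm\Delta^2}P(\zeta\in\mathcal E)^{1/3}+Cme^{-c/\Delta^2}.
$$

**Lemma S4.** *There is a set $\mathcal W$ of at least $\frac12e^{qm/8}$ sign matrices with the following properties. Each $Z(W)$, $W\in\mathcal W$, satisfies (C1). For distinct $W,W'\in\mathcal W$, some $A$ makes $(\rho(W,A),\rho(W',A))$ admissible.*

### Proof of Lemma S1

Since $b$ is analytic and not a polynomial, we can choose $\alpha_*\in(-1,1)$ at which $b^{(d+1)}$ and $b^{(d+3)}$ are both non-zero. Then $\Phi(\theta)=k_1F(\theta)-k_2F(2\theta)$, where

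$$
F(\theta)=\sum_{e\in\{\pm1\}^d}\Big(\prod_ke_k\Big)b'(\alpha_*+\theta\mathbf 1^Te).
$$

In the Taylor expansion of $F$, only monomials that are odd in every $e_k$ survive. This gives

$$
F(\theta)=2^db^{(d+1)}(\alpha_*)\,\theta^d\{1+F_1\theta^2+O(\theta^4)\},\qquad F_1=\frac{d\,b^{(d+3)}(\alpha_*)}{6\,b^{(d+1)}(\alpha_*)}\ne0.
$$

The ratios $Q_0=F(2\theta)/F(\theta)$ and $Q_1=2F'(2\theta)/F'(\theta)$ are therefore analytic near zero, with

$$
Q_0=2^d\{1+3F_1\theta^2+O(\theta^4)\},\qquad Q_1=2^d\{1+3(1+2/d)F_1\theta^2+O(\theta^4)\}.
$$

For all small $\theta>0$ we have $FF'\ne0$, $Q_1>0$, $Q_1'\ne0$ and $Q_1\ne Q_0$. Choose such a $\theta_*<1$ at which $Q_1$ is rational, and set $k_1/k_2=Q_1(\theta_*)$. At $\theta_*$,

$$
\Phi=k_2F(Q_1-Q_0)\ne0,\qquad\Phi'=0,\qquad\Phi''=-k_2F'Q_1'\ne0.\qquad\square
$$

### Proof of Lemma S2

Let $\Psi(\vartheta)=\sum_gb(\alpha+\theta\mathbf 1^Te_g+\tau t_g)$, and let $\Psi_+$ and $\Psi_-$ be its even and odd parts in $\tau$. When $\rho(W,A)=\rho$, the restriction of $B$ to the parameters $\vartheta$ is

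$$
B_\rho(\vartheta)=\pi_1(\Psi_++\rho\Psi_-)+\pi_2\{b(\alpha+\tau)+b(\alpha-\tau)\}+\pi_3b(\alpha).
$$

Here $\pi_1=Km/n\in[1/(4G),1/(2G)]$, and $\pi_2,\pi_3\in[0,1]$ are proportions of extra rows.

The function $\chi=\partial_\theta\Psi_-/\tau$ extends analytically to $\tau=0$. It is even in $\tau$ and satisfies $\chi(\alpha_*,\theta,0)=\Phi'(\theta)$. We solve the four equations

$$
\chi(\vartheta_1)=0,\qquad\nabla B_{\rho_1}(\vartheta_1)=\nabla B_{\rho_0}(\vartheta_0) \tag{S.6}
$$

for $(\theta_0,\alpha_1,\theta_1,\tau_1)$.

At $\rho_0=\rho_1=0$, the equations hold with $\vartheta_0=\vartheta_1=\vartheta_*$. Writing dots for increments, their linearization at this point is

$$
\partial_\alpha\chi(\vartheta_*)\,\dot\alpha_1+\Phi''(\theta_*)\,\dot\theta_1=0,\qquad
\Sigma(\dot\vartheta_1-\dot\vartheta_0)=\pi_1\Phi(\theta_*)(\dot\rho_0-\dot\rho_1)(0,0,1)^T,
$$

where $\Sigma=\nabla^2B_0(\vartheta_*)$.

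The matrix $\Sigma$ is positive definite, because the vectors $(1,\mathbf 1^Te_g,\pm t_g)$ span $\mathbb R^3$. Also $\Sigma_{13}=\Sigma_{23}=0$, because $B_0$ is even in $\tau$. The linear system thus has the unique solution

$$
\dot\theta_0=\dot\alpha_1=\dot\theta_1=0,\qquad\dot\tau_1=\frac{\pi_1\Phi(\theta_*)}{\Sigma_{33}}(\dot\rho_0-\dot\rho_1).
$$

By the implicit function theorem, (S.6) has a solution within $O(\bar\rho^2)$ of this linear approximation. The constants are uniform, since $(\pi_1,\pi_2,\pi_3)$ ranges over a compact set. Together with admissibility, this proves the bounds on the parameters in (i).

Since $ET^\circ=n(\partial_\alpha B_\rho,\partial_\tau B_\rho)$, (S.6) gives a common mean $t^\circ$. The equation for $\chi$ and the $\theta$-component of the gradient equation together give

$$
\partial_\theta\Psi(\alpha_1,\theta_1,\pm\tau_1)=\partial_\theta\Psi(\vartheta_0).
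$$

By the permutation symmetry of the template, $M\mu_u=d^{-1}\partial_\theta\Psi(\alpha,\theta,v_u\tau)\mathbf 1$. Hence (ii) holds with

$$
\nu=d^{-1}\{\partial_\theta\Psi(\vartheta_0)-\partial_\theta\Psi(\vartheta_*)\}\mathbf 1=O(\bar\rho^2).\qquad\square
$$

### Proof of Lemma S3

Fix a right inverse $M^+$ of $M$, and a basis $H_1,\dots,H_{G-d}$ of its kernel consisting of integer vectors. Then

$$
\mu_u-\mu_*=M^+\nu+\sum_ja_{uj}H_j,\qquad|a_{uj}|\le C\Delta. \tag{S.7}
$$

For a cell vector $Y$ generated with means $\mu$ near $\mu_*$, write

$$
\xi=Y/K-\mu,\qquad D=1+K\min(|\xi|^2,|\xi|).
$$

We have $\sqrt K|\xi|\le D$, and (S.5) gives $Ee^{cD}\le C$.

**Case $K\le\Delta^{-2}$.** Take $h=0$. We first show that $\zeta_u$ carries little information about changes of $\mu_u$ within the kernel of $M$.

Let $P$ be the mass function of $Y$. For a vector $H$, put $\mathcal L_H=\sum_gH_g\xi_g/V(\mu_g)$. For $H$ in the chosen basis, define

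$$
\psi_H=\min\left\{1,\frac{P(Y+H)}{P(Y)}\right\}-\min\left\{1,\frac{P(Y-H)}{P(Y)}\right\}.
$$

Each set $\{y\in\mathbb Z^G:My=z\}$ is invariant under translation by $H$. The sums of $\min\{P(y),P(y+H)\}$ and $\min\{P(y),P(y-H)\}$ over this set are therefore equal. Hence $E(\psi_H\mid MY)=0$.

If $|\xi|\le c$ and $K\ge C$, then (S.4) gives

$$
P(Y\pm H)/P(Y)=1\mp\mathcal L_H+O(|\xi|^2+1/K).
$$

Since $\min(1,1-x)-\min(1,1+x)=-x$, it follows that $K|\psi_H+\mathcal L_H|\le CD$. The same bound holds if $|\xi|>c$ or $K<C$, because $|\psi_H|\le1$. Consequently

$$
|E(K\mathcal L_H\mid MY)|\le C\,E(D\mid MY). \tag{S.8}
$$

For the remaining term of (S.7), the assumption on $K$ gives

$$
|K\mathcal L_{M^+\nu}|\le CK\Delta^2|\xi|\le C\Delta D. \tag{S.9}
$$

Now let $P_w$ be the joint law with means $\mu_*+w(\mu_u-\mu_*)$, for $0\le w\le1$. The score of cell $u$ with respect to $w$ is $K\mathcal L_{\mu_u-\mu_*}$. Let $\mathcal S_u$ be its conditional expectation given $\zeta_u$.

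The variables $\mathcal S_u$ are independent and centred. By (S.7)–(S.9), $|\mathcal S_u|\le C\Delta E_w(D\mid\zeta_u)$. Jensen's inequality and $e^x\le1+x+x^2e^{|x|}$ then give $E_we^{\pm\mathcal S_u}\le1+C\Delta^2$ for small $\Delta$. Thus $\mathcal S=\sum_u\mathcal S_u$ satisfies

$$
E_we^{\pm\mathcal S}\le e^{Cm\Delta^2}.
$$

All $P_w$ have the same support, so we may assume that $P_w(\zeta\in\mathcal E)>0$. Applying Jensen's inequality conditionally on this event,

$$
\left|\frac{d}{dw}\log P_w(\zeta\in\mathcal E)\right|=|E_w(\mathcal S\mid\zeta\in\mathcal E)|\le Cm\Delta^2-\log P_w(\zeta\in\mathcal E).
$$

Call the right side $\Lambda(w)$. Then $|\Lambda'|\le\Lambda$, so $\Lambda(0)\ge\Lambda(1)/e\ge\Lambda(1)/3$. This gives the claim.

**Case $K>\Delta^{-2}$.** Multiply (S.7) by $K$. Round $KM^+\nu$ to an integer vector $H_0$, and round each $Ka_{uj}$ to an integer. This yields integer vectors $H^{(u)}$ with

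$$
|H^{(u)}-K(\mu_u-\mu_*)|\le C,\qquad MH^{(u)}=MH_0=:h.
$$

Hence $\zeta_u^*+h=M(Y_u^*+H^{(u)})$, where $Y_u^*$ is generated with means $\mu_*$. It suffices to compare the laws $Q_u$ of $Y_u^*+H^{(u)}$ with the laws $P_u$ of $Y_u$.

For an integer vector $y$, put $\xi=(y-H^{(u)})/K-\mu_*$, and define $D$ from this $\xi$. Then $y/K-\mu_u=\xi+O(1/K)$. On $\mathcal B_u=\{y:|\xi|\le c\}$, (S.4) shows that $\Lambda_u=\log(Q_u/P_u)$ satisfies

$$
|\Lambda_u|\le C(\Delta+\Delta K|\xi|^2+|\xi|)\le C\Delta D.
$$

By (S.5), both $P_u(\mathcal B_u^c)$ and $Q_u(\mathcal B_u^c)$ are at most $Ce^{-cK}$. Using $e^x+e^{-x}\le2+x^2e^{|x|}$, we obtain

$$
\sum_{y\in\mathcal B_u}\frac{Q_u(y)^2}{P_u(y)}=E_{Q_u}(e^{\Lambda_u};\mathcal B_u)\le2-P_u(\mathcal B_u)+C\Delta^2\le1+C\Delta^2.
$$

The Cauchy–Schwarz inequality on $\prod_u\mathcal B_u$ now gives

$$
P\{(\zeta_u^*+h)_u\in\mathcal E\}\le e^{Cm\Delta^2}P(\zeta\in\mathcal E)^{1/2}+Cme^{-cK},
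$$

which implies the claim. $\square$

### Proof of Lemma S4

For $\varphi\in(\mathbb F_2^\ell)^r$, define

$$
\hat W(j,u_0,\varphi)=\bar\rho\sum_{u_1,\dots,u_r}W_{uj}(-1)^{\varphi_1\cdot u_1+\dots+\varphi_r\cdot u_r}.
$$

This is an orthogonal transformation of the $qm$ entries of $W$. In this proof, $\|\cdot\|_k$ is the $L^k$ norm under the uniform probability on the entries. Thus $\|\hat W\|_2=1$.

For uniformly random $W$ we have $E\|\hat W\|_4^4\le3$, so $\|\hat W\|_4\le2$ with probability at least $13/16$. Moreover, with probability at least $1-2e^{-x^2}$, all singular values of an $m\times q$ matrix of independent signs lie within $C(\sqrt q+x)$ of $\sqrt m$ (Vershynin, 2018, Theorem 4.6.1). By (S.2), at least half of all $W$ therefore have both $\|\hat W\|_4\le2$ and all eigenvalues of $W^TW/m$ in $[1/2,2]$.

By Hoeffding's inequality, a Hamming ball of radius $qm/4$ contains at most a fraction $e^{-qm/8}$ of all sign matrices. Greedy selection thus gives at least $\frac12e^{qm/8}$ matrices with the two properties above, any two of which differ in at least a quarter of their entries. Call this set $\mathcal W$.

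Take distinct $W,W'\in\mathcal W$, and put $\Gamma=\hat W-\hat W'$. Then $1\le\|\Gamma\|_2\le2$ and $\|\Gamma\|_4\le4$. Hölder's inequality gives

$$
\|\Gamma\|_1\ge\|\Gamma\|_2^3/\|\Gamma\|_4^2\ge1/16.
$$

Call $(j,\varphi)$ *heavy* if the average of $\hat W^2+\hat W'^2$ over $u_0$ exceeds $100^2$. At most a fraction $2/100^2$ of the pairs are heavy. By Cauchy–Schwarz, they contribute at most $2\sqrt2/100<1/32$ to $\|\Gamma\|_1$. Some pair that is not heavy therefore satisfies

$$
\frac1L\sum_{u_0}|\Gamma(j,u_0,\varphi)|\ge\frac1{32}.
$$

Choose $(-1)^{\sigma_{u_0}}$ to match the sign of $\Gamma(j,u_0,\varphi)$. Let $A$ consist of $j$ and the $r$ columns whose product is (S.1). Then

$$
\rho(W,A)=\frac{\bar\rho}{L}\sum_{u_0}(-1)^{\sigma_{u_0}}\hat W(j,u_0,\varphi),
$$

and similarly for $W'$. Both values are at most $100\bar\rho$ in absolute value, and they differ by at least $\bar\rho/32$. $\square$

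## S3. Proof of Theorem 1

Suppose that an $(\epsilon,\delta)$-correct $N$-bit procedure exists. We turn it into a short message about $W$ that identifies $\rho(W,A)$ within any admissible pair. A few independent messages then distinguish half of the matrices in $\mathcal W$, which is impossible by counting.

**Step 1: the message.** For now, assume (S.2), and assume $\epsilon\le c\bar\rho$ with $c$ small. The parameters of Lemma S2 then satisfy (C2)–(C3).

Draw $\omega$ and $\zeta^*$ independently, where $\zeta^*$ is as in Lemma S3. Their laws do not depend on $W$. The message for $W\in\mathcal W$ is

$$
\left(S(Z(W),\omega),\quad W^TW,\quad W^T\operatorname{diag}\{(\zeta_{ud}^*)_u\}\,W\right). \tag{S.10}
$$

A *question* is a triple $(A,\rho_0,\rho_1)$ with $(\rho_0,\rho_1)$ admissible. A decoder who knows $\omega$, $\zeta^*$ and the message answers it as follows.

1. Obtain $t^\circ$ and $\nu$ from Lemma S2. Obtain $h$ from Lemma S3 with $\Delta=C\bar\rho$, where $C$ is large enough for its hypotheses to hold under both $\vartheta_0$ and $\vartheta_1$.
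2. Evaluate (S.3) with $\zeta_u^*+h$ in place of $\zeta_u$. The signs in the first $r$ blocks are known. For block $d$, the result is column $j_d$ of $W^T\operatorname{diag}\{(\zeta_{ud}^*)_u\}W+h_dW^TW$.
3. Draw $\tilde T^\circ$ independently and uniformly from $\{t\in\mathbb Z^2:\|t-t^\circ\|_\infty\le\sqrt n\}$. This set has at least $n$ points.
4. Apply $\hat\gamma$ to the summary and the statistic assembled in items 2 and 3. Return $\hat\gamma_p$.

**Step 2: the decoder's error.** Fix $W\in\mathcal W$ and a question with $\rho(W,A)=\rho_i$. Let $\mathcal E$ be the set of triples $(\omega,\zeta,t)$ for which $\hat\gamma_p\ne i$ when the summary is $S(Z(W),\omega)$ and the statistic is assembled from (S.3) and $t$. For data generated with parameter $\vartheta_i$, correctness gives

$$
P\{(\omega,\zeta,T^\circ)\in\mathcal E\}\le\delta.
$$

We first replace $T^\circ$ by $\tilde T^\circ$. Let $U_0$ and $U_1$ be the outcome totals over the extra rows with entries $0$ and $1$ in column $p$. Write $T^\circ=T'+U$, where $U=(U_0+U_1,U_1)$. Then $U$ is independent of $(\omega,\zeta,T')$.

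For $0<x\le cn$, (S.5) gives $\|T'-ET'\|_\infty\le\sqrt{nx}$ except with probability $4e^{-cx}$. On this event, (S.4) applied to $U_0$ and $U_1$ shows that every possible value $t$ of $\tilde T^\circ$ satisfies

$$
P(T^\circ=t\mid\omega,\zeta,T')\ge cn^{-1}e^{-Cx}\ge ce^{-Cx}P(\tilde T^\circ=t).
$$

Take $x$ to be a small multiple of $\log(1/\delta)$, which is allowed since $\delta\ge p^{-a}$ and $n>p$. We get

$$
P\{(\omega,\zeta,\tilde T^\circ)\in\mathcal E\}\le4e^{-cx}+Ce^{Cx}\delta\le C\delta^c.
$$

We next replace $\zeta$ by $(\zeta_u^*+h)_u$. Apply Lemma S3 conditionally on $(\omega,\tilde T^\circ)$, and then use Jensen's inequality. The probability that the decoder does not return $i$ is at most

$$
Ce^{CL}\delta^c+Cme^{-cm/L}. \tag{S.11}
$$

Set $L=\lfloor c_2\log(1/\delta)\rfloor$, where $c_2\le\kappa/(3ra)$ is a sufficiently small constant. If $c_0$ is small, then $L\ge1$. By (S.2), the second term of (S.11) decays faster than every power of $p$. For small $c_0$ and large $p_0$, (S.11) is therefore at most $\delta^{c_3}/4$, where $c_3>0$ does not depend on $c_0$.

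**Step 3: counting.** Repeat the construction independently

$$
R=\left\lceil\frac{2(3s+1)\log p}{c_3\log(1/\delta)}\right\rceil\le\frac{C\log p}{\log(1/\delta)}
$$

times, and answer each question by majority. For fixed $W$ and a question with $\rho(W,A)\in\{\rho_0,\rho_1\}$, the majority fails with probability at most

$$
2^R(\delta^{c_3}/4)^{R/2}\le p^{-3s-1}.
$$

Step 4 will ensure $m\le p^r$, so there are at most $p^d(2m+1)^2\le p^{3s}$ questions. Thus, for each $W$, all such questions are answered correctly with probability at least $1-1/p$.

Also $E\sum_u|\zeta_{ud}^*|\le Cn$. Hence this sum is at most $n^2$ in every repetition, except with probability $CR/n$.

By Markov's inequality, we can fix all the randomness, including the decoder's, so that these sums are at most $n^2$ and at least half of the $W\in\mathcal W$ have all their questions answered correctly.

Any two matrices in this half have different lists of messages. Indeed, Lemma S4 gives a question whose answer is $0$ for one and $1$ for the other, and the answer now depends on the matrix only through its messages.

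Since $q^2\log n\le N$, each message (S.10) takes at most

$$
2^N(2n+1)^{q^2}(2n^2+1)^{q^2}\le e^{5N}
$$

values. Therefore $\frac14e^{qm/8}\le e^{5RN}$. As $q\ge p/2$, this implies

$$
m<100RN/p. \tag{S.12}
$$

**Step 4: choice of $m$.** Neither $L$ nor $R$ depends on $m$. Let $\ell$ be the least integer such that $m=L2^{r\ell}\ge100RN/p$. This contradicts (S.12), once we verify the assumptions made above.

By minimality and (4),

$$
p\log p\le m\le\frac{CN\log p}{p\log(1/\delta)}\le\min\{Cc_0n,\ Cp^{r-\kappa}\log p\}.
$$

Thus $2mG\le n$ for small $c_0$, and $m\le p^{r-\kappa/2}$ for large $p$.

Next, $L\le\kappa\log p/(3r)$. Hence $2^{r\ell}=m/L\ge p$, which gives $L\le\ell$. The first $r$ blocks contain at most

$$
r2^{\ell+L}\le rp^{1-\kappa/(6r)}\le p/2-1
$$

columns, so $q\ge p/2$. This verifies (S.2).

Finally,

$$
\bar\rho=\sqrt{L/m}\ge c\log(1/\delta)\sqrt{\frac{p}{N\log p}}.
$$

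For small $c_0$, (5) therefore implies the bound on $\epsilon$ assumed in Step 1. $\square$

## S4. Proof of Theorem 2

Let $\Theta_k$ be the set of $\eta$ with $\|\eta\|_\infty\le2$ and at most $k$ non-zero slopes.

By Hoeffding's inequality, except with probability $2(p+1)^2e^{-cn_0}$, the normalized Gram matrix of the subsample is entrywise within $1/\{16(2s+1)\}$ of $X^TX/n$. On this event, (C1) and the boundedness of the linear predictors give

$$
c|\eta-\eta'|^2\le(\eta-\eta')^T\nabla^2\hat B(\bar\eta)(\eta-\eta')\le C|\eta-\eta'|^2 \tag{S.13}
$$

for all $\eta,\eta'\in\Theta_s$ and all $\bar\eta$ on the segment joining them.

Put $\tilde l(\eta)=\eta^TT/n-\hat B(\eta)$. Both $T/n$ and $\nabla\hat B(\eta^*)$ have mean $\nabla B(\eta^*)$. By (S.5) and Hoeffding's inequality, with probability at least $1-p^{-a}$ we have both (S.13) and

$$
\|\nabla\tilde l(\eta^*)\|_\infty\le C\sqrt{\log p/n_0}.
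$$

Taylor's theorem then gives, for every $\eta\in\Theta_s$,

$$
-C\log p-Cn_0|\eta-\eta^*|^2\le n_0\{\tilde l(\eta)-\tilde l(\eta^*)\}\le C\log p-cn_0|\eta-\eta^*|^2.
$$

Divide each integral in (3) by $\exp\{n_0\tilde l(\eta^*)\}$. The integral for $\gamma^*$ is then at least $p^{-C}$, as one sees by restricting it to $|\eta-\eta^*|\le n_0^{-1/2}$ and using $n_0\le p^s$. Every integral is at most $p^C$. If $\gamma$ omits an active covariate, its integral is at most $p^Ce^{-cn_0\epsilon^2}$.

There are at most $(p+1)^s$ models, so

$$
\sum_{\gamma\ne\gamma^*}\frac{\tilde p(\gamma\mid y)}{\tilde p(\gamma^*\mid y)}\le p^C\left(p^{-\lambda}+p^{\lambda s}e^{-cn_0\epsilon^2}\right).
$$

This is at most $p^{-a}$ if we choose $\lambda$, and then $C_0$, large enough. The argument is unchanged when $\hat B=B$ and $n_0=n$, or when the outcomes are Gaussian and $b(t)=t^2/2$. $\square$

## S5. Proof of Corollary 1

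For Part (i), the lower bound is Theorem 1 with $\delta=p^{-a}$. For the upper bound, take $n_0=\lfloor N/(3p)\rfloor$ in Theorem 2 and select the mode of (3).

For Part (ii), put

$$
N_1=\left\lfloor c\,np\,\{\log(1/\delta)/\log p\}^2\right\rfloor.
$$

For small $c$ and large $p$, $N_1$ satisfies (4). The right side of (5) at $N_1$ is at least $c_0\sqrt{\log p/(cn)}$, which exceeds $C_1\sqrt{\log p/n}$. A shorter summary can be padded to $N_1$ bits, so a correct procedure must have $N>N_1$. $\square$

## S6. Proof of Theorem 3

We combine a random-sign sketch, as in Charikar, Chen and Farach-Colton (2002), with the surrogate-likelihood update of Jordan, Lee and Yang (2019). The saving comes from evaluating full-data gradients only at points with $s-1$ non-zero slopes.

**Summary.** Let $R=\lceil\log_2n\rceil$ and $n_0=\lceil C_2\log n\rceil$, with $C_2$ large. Independently for $t=1,\dots,R$, store a subsample of $n_0$ rows, which defines $\hat B_t$. Also draw from the seed an $n_0\times(p+1)$ matrix $\Omega_t$ of independent signs.

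For each set of $s-1$ columns and each of their $5^{s-1}$ joint values, store the sum of $\Omega_tx_i$ over the rows taking those values. These sums determine $\Omega_t\nabla B(\eta)$ for every $\eta\in\Theta_{s-1}$. The total size is $O(p^{s-1}\log^3n)$ bits.

**Rule.** Start at $\eta_1=0$. Given $\eta_t\in\Theta_{s-1}$, put $g_t=T/n-\nabla B(\eta_t)$. The vector $\hat g_t=\Omega_t^T\Omega_tg_t/n_0$ can be computed from $T$ and the summary. Let

$$
\hat\eta_t\in\arg\min_{\eta\in\Theta_s}\|\nabla\hat B_t(\eta)-\nabla\hat B_t(\eta_t)-\hat g_t\|_\infty.
$$

Obtain $\eta_{t+1}$ by keeping the intercept of $\hat\eta_t$ and its $s-1$ slopes of largest absolute value. Finally, select the slopes of $\hat\eta_R$ that exceed $\epsilon/2$ in absolute value.

**Analysis.** Write

$$
D_t=|\eta_t-\eta^*|,\qquad\hat D_t=|\hat\eta_t-\eta^*|,\qquad\sigma=|T/n-\nabla B(\eta^*)|.
$$

By (S.5), $\sigma\le C\sqrt{p\log p/n}$ except with probability $p^{-a}/2$. The upper eigenvalue bound in (C1) gives $|g_t|\le CD_t+\sigma$.

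The pair $(\Omega_t,\hat B_t)$ is independent of $(y,\eta_t)$. Conditionally on the latter, each coordinate of $\hat g_t-g_t$ is a weighted sum of independent signs, with variance at most $|g_t|^2/n_0$. Each coordinate of

$$
\nabla(\hat B_t-B)(\eta^*)-\nabla(\hat B_t-B)(\eta_t)
$$

is an average of $n_0$ independent centred terms bounded by $CD_t$.

Fix a small $c_4>0$ and take $C_2$ large. By Hoeffding's inequality and a union bound, except with probability $p^{-a}/2$, every $\hat B_t$ satisfies (S.13) and every objective is at most $c_4D_t+2\sigma$ at $\eta^*$. On this event,

$$
\|\nabla\hat B_t(\hat\eta_t)-\nabla\hat B_t(\eta^*)\|_\infty\le2c_4D_t+4\sigma.
$$

The vector $\hat\eta_t-\eta^*$ has at most $2s+1$ non-zero entries. For small $c_4$, (S.13) therefore gives

$$
\hat D_t\le D_t/8+C\sigma.
$$

Let $\beta_{(s)}$ be the $s$-th largest absolute slope of $\eta^*$. The slope deleted from $\hat\eta_t$ has absolute value at most $\beta_{(s)}+\hat D_t$. Hence

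$$
D_{t+1}\le\beta_{(s)}+2\hat D_t\le\beta_{(s)}+D_t/4+C\sigma.
$$

Iterating, and taking the constant in $\epsilon$ large, we obtain

$$
\hat D_R\le\beta_{(s)}/6+C\sigma+C/n^2\le(\beta_{(s)}+\epsilon)/6.
$$

If $|\gamma^*|<s$, then $\beta_{(s)}=0$, and thresholding recovers $\gamma^*$. Otherwise $\beta_{(s)}\ge\epsilon$ and $\hat D_R\le\beta_{(s)}/3$. All $s$ active slopes are then selected, and $\hat\eta_R\in\Theta_s$ has no other non-zero slope. $\square$
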